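# The Optimal Rate of Strong Convergence for Convex Bi-level Optimization Problems under Hölderian Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth strongly convex function over the minimizers of a composite convex function $h_1+h_2$ in a Hilbert space. Suantai and Thongsri proved strong convergence, without a rate, of a viscosity forward-backward method with linesearch when $\nabla h_1$ is uniformly continuous. We give a new method that converges strongly under the same assumptions on the data, and we determine the best possible speed. If $\nabla h_1$ is $\nu$-Hölder continuous and the inner problem satisfies a local error bound of order $r>1$, the distance to the solution after $k$ steps is $O(k^{-(1+3\nu)/(2(2r-1-\nu))})$. For $\nu>0$ and $r\ge 1+\nu$, no deterministic first-order method has a better worst-case order in high dimension. For $1\le r<1+\nu$, a correction step makes the convergence linear. The method uses neither $\nu$, nor $r$, nor the constants attached to them.

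*2020 Mathematics Subject Classification.* 90C25, 90C60, 65K10.

*Key words and phrases.* Convex bi-level optimization, forward-backward algorithm, linesearch, viscosity approximation, error bound, lower complexity bound.

## 1. Introduction

Let $H$ be a real Hilbert space. The outer level problem is

$$\min_{x\in\Gamma} g(x),\tag{1.1}$$

where $g$ is $\rho$-strongly convex with an $L_g$-Lipschitz gradient. The set $\Gamma$, assumed nonempty, consists of the solutions of the inner level problem

$$\min_{x\in H}\ \mathbf h(x):=h_1(x)+h_2(x).\tag{1.2}$$

Our standing assumptions are:

- **(AI)** $h_1:H\to\mathbb R$ is convex and differentiable, and $\nabla h_1$ is uniformly continuous;
- **(AII)** $h_2:H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous.

For $0<s\le 2/(\rho+L_g)$, the map $S=I-s\nabla g$ is a contraction with coefficient $\sqrt{1-2s\rho L_g/(\rho+L_g)}$; see [18]. The solution of (1.1) is the unique point satisfying

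$$p^*=P_\Gamma S(p^*).\tag{1.3}$$

We treat (1.3) for an arbitrary contraction $S$.

Sabach and Shtern [18] solved (1.1) by combining forward-backward steps with the viscosity method [23]. Shehu, Vuong and Zemkoho [20] added inertia. Both papers require a Lipschitz gradient, which the linesearches of Bello Cruz and Nghia [5] and of Suantai, Jailoka and Hanjing [21] avoid. Using the latter linesearch to choose $\alpha_k$, Suantai and Thongsri [22] studied the iteration

$$y_k=\big(\operatorname{prox}_{\alpha_kh_2}(I-\alpha_k\nabla h_1)\big)^2x_k,\qquad x_{k+1}=(1-\gamma_k)\big(y_k+\beta_k(y_k-y_{k-1})\big)+\gamma_kS(y_k).$$

Their main theorem [22, Theorem 3.1] states that $x_k\to p^*$ under (AI), (AII) and conditions on the parameters. One of these conditions is used as a positive lower bound on $\alpha_k$. The theorem gives no estimate of $\|x_k-p^*\|$.

For Lipschitz gradients, FISTA-type [4] methods give fast rates for the inner values. Merchav, Sabach and Teboulle [12] obtained $O(k^{-2})$. For $g=\frac12\|\cdot-a\|^2$, Shehu [19] obtained $o(k^{-2})$ together with strong convergence. A uniform rate for $\|x_k-p^*\|$ is impossible without information on the growth of $\mathbf h$, even for quadratic problems [14]. We therefore consider the following two conditions, in which $d(x)=\operatorname{dist}(x,\Gamma)$, $0\le\nu\le1$, $r\ge1$ and $L,\mu,\delta>0$:

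- **(H$_\nu$)** $\|\nabla h_1(x)-\nabla h_1(y)\|\le L(\|x-y\|^\nu+\|x-y\|)$ for all $x\ne y$;
- **(E$_r$)** $\mathbf h(x)-\min\mathbf h\ge\mu\,d(x)^r$ whenever $\|x-p^*\|\le\delta$.

Subdividing a segment shows that (AI) implies (H$_0$) for some $L$.

Upper bounds under error bounds of this kind appear in [6, 7, 8, 12] for Lipschitz gradients, and in [2] for Halpern iterations. The closest result is that of Chen, Shi, Jiang and Wang [8]. For $\nu=1$, their penalty method corresponds to $O(\varepsilon^{-(r-1)}\log(1/\varepsilon))$ steps for the accuracy $\|x-p^*\|\le\varepsilon$. The lower bounds of Zhang, Chen, Xu and Zhang [24] concern classes without an error bound. To our knowledge, the optimal rate under (E$_r$) has not been determined, even for $\nu=1$ and $r=2$.

We determine it here for $\nu>0$ and $r\ge1+\nu$, and we show that the problem becomes much easier when $r<1+\nu$. Put

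$$e_k=\left(\frac{L}{\mu\,k^{(1+3\nu)/2}}\right)^{1/(2r-1-\nu)}.\tag{1.4}$$

Our results concern a new algorithm. It uses the same operations as that of [22], and the only constant it needs is a contraction coefficient of $S$.

1. Under (AI) and (AII), it converges strongly to $p^*$, with no condition on step sizes (Theorem 3.1).
2. Under (H$_\nu$) and (E$_r$) with $r>1$, it satisfies $\|x_k-p^*\|=O(e_k)$ (Theorem 3.2).
3. If $1\le r<1+\nu$, a corrected output converges linearly. The correction preserves the first two properties (Theorem 3.3).
4. If $\nu>0$, $r\ge1+\nu$ and $L\ge2^{r+4}\mu$, every deterministic first-order method has worst-case error at least a constant times $\min\{1,e_k\}$ in dimension $3k+2$ or more (Theorem 3.4).

For $\nu=1$ and $r\ge2$, the exponent in item 2 agrees with that of [8]; the new facts are the removal of the logarithm and the optimality. For $\nu=1$ and $1<r<2$, item 3 replaces a polynomial bound by a linear rate.

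At $r=1+\nu$, a point near $\Gamma$ can be found at a linear rate [13, 17]. Item 4 shows that approximating the particular point $p^*$ nevertheless takes polynomially many steps.

Section 2 collects preliminary facts. Section 3 contains the algorithm and the proofs. Section 4 applies the results to the learning model of [22], and Section 5 concludes.

## 2. Preliminaries

Throughout, $S$ is a contraction with coefficient $\eta\in[0,1)$, and $z_0$ is the starting point. We write $t_+=\max\{t,0\}$ and

$$\kappa=1-\eta,\qquad \varphi=\mathbf h-\min\mathbf h,\qquad u=S(p^*)-p^*,\qquad q=\frac2{1+3\nu},\qquad \beta=2r-1-\nu.$$

We fix a number $R\ge\max\{1,\|u\|,\|z_0-p^*\|\}$, which is used only in the analysis.

Proximity operators are nonexpansive, and $x-\operatorname{prox}_f(x)\in\partial f(\operatorname{prox}_f(x))$; see [3]. By (1.3), $\langle u,p-p^*\rangle\le0$ for all $p\in\Gamma$. Taking $p=P_\Gamma x$ gives

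$$\langle u,x-p^*\rangle\le\|u\|\,d(x)\qquad(x\in H).\tag{2.1}$$

The first lemma is the usual estimate for the viscosity path; compare [23].

**Lemma 2.1.** *For $\Lambda>0$, let $p_\Lambda$ be the fixed point of the contraction $\operatorname{prox}_{\Lambda\mathbf h}\circ S$. Then*

$$\Lambda\varphi(p_\Lambda)+\kappa\|p_\Lambda-p^*\|^2\le\langle u,p_\Lambda-p^*\rangle .$$

*In particular, $\|p_\Lambda-p^*\|\le R/\kappa$.*

*Proof.* Since $S(p_\Lambda)-p_\Lambda\in\Lambda\partial\mathbf h(p_\Lambda)$, we have

$$\Lambda\varphi(p_\Lambda)\le\langle S(p_\Lambda)-p_\Lambda,p_\Lambda-p^*\rangle\le\langle u,p_\Lambda-p^*\rangle-\kappa\|p_\Lambda-p^*\|^2.\qquad\square$$

**Lemma 2.2.** *Let $r>1$. Let $\psi$ be convex, with $\psi(p^*)=0$ and $\psi(x)\ge\mu d(x)^r$ for $\|x-p^*\|\le\delta$. Then, for all $x\in H$ and $\Lambda>0$,*

$$\langle u,x-p^*\rangle-\Lambda\psi(x)\le\max\{1,\|x-p^*\|/\delta\}\,B(\Lambda),\qquad B(\Lambda):=R\left(\frac R{\mu\Lambda}\right)^{1/(r-1)}.$$

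*Proof.* In the ball, (2.1) bounds the left side by $Rd(x)-\Lambda\mu d(x)^r$. This is nonpositive unless $d(x)\le(R/(\mu\Lambda))^{1/(r-1)}$, so it is at most $B(\Lambda)$. The left side is concave and vanishes at $p^*$. The general case therefore follows by comparison with the point of the segment $[p^*,x]$ at distance $\delta$ from $p^*$. $\square$

## 3. Main results

The method follows the path $p_\Lambda$ to an accuracy $\varepsilon$. Under (E$_r$), the right balance is $\Lambda\approx\varepsilon^{-2(r-1)}/\mu$, but $r$ and $\mu$ are unknown. We find this balance by measuring the distance from the current point to $\Gamma$. Such a measurement turns out to be much cheaper than following the path.

The basic routine is the accelerated scheme of Auslender and Teboulle [1]. Allowing an error in its descent test is the idea behind Nesterov's universal method [16].

---

**Algorithm 1.** $\mathrm{FB}(x,f,A,N)$

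**Input** $x\in H$, a proper convex lower semi-continuous function $f$, $A>0$ and $N\in\mathbb N$. Set $y_0=v_0=x$ and

$$A_i=\frac{A\,i(i+1)}{N(N+1)},\qquad a_i=A_i-A_{i-1},\qquad\theta_i=\frac{a_i}{A_i}=\frac2{i+1}.$$

**For** $i=1,\dots,N$, compute

$$\begin{aligned}
w_i&=(1-\theta_i)y_{i-1}+\theta_iv_{i-1},\\
v_i&=\operatorname{prox}_{a_if}(v_{i-1}-a_i\nabla h_1(w_i)),\\
y_i&=(1-\theta_i)y_{i-1}+\theta_iv_i,\\
\Delta_i&=\big(A_i\langle\nabla h_1(y_i)-\nabla h_1(w_i),y_i-w_i\rangle-\tfrac12\|v_i-v_{i-1}\|^2\big)_+ .
\end{aligned}$$

**Output** $(y,\Delta)=(y_N,\sum_i\Delta_i)$.

---

A *step* is one pass through this loop. It uses two gradients and one proximal evaluation.

**Lemma 3.1.** *Let $F=h_1+f$, let $p$ minimize $F$, and let $(y,\Delta)=\mathrm{FB}(x,f,A,N)$.*

(i) *We have $A(F(y)-F(p))\le\frac12\|x-p\|^2+\Delta$ and $\|y-p\|^2\le\|x-p\|^2+2\Delta$.*

(ii) *If* (H$_\nu$) *holds, $0<e\le1$ and $N\ge(16AL/e^{1-\nu})^q$, then $\Delta\le e^2$.*

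*Proof.* (i) The function $\ell_i=h_1(w_i)+\langle\nabla h_1(w_i),\cdot-w_i\rangle+f$ is a convex minorant of $F$. Convexity of $h_1$ and the definition of $v_i$ give

$$F(y_i)\le\ell_i(y_i)+\langle\nabla h_1(y_i)-\nabla h_1(w_i),y_i-w_i\rangle,$$

$$a_i(\ell_i(v_i)-\ell_i(p))\le\tfrac12\big(\|v_{i-1}-p\|^2-\|v_i-p\|^2-\|v_i-v_{i-1}\|^2\big).$$

Also $A_i\ell_i(y_i)\le A_{i-1}\ell_i(y_{i-1})+a_i\ell_i(v_i)$, where the first term on the right is absent for $i=1$. Combining these inequalities and summing, we obtain

$$A_j(F(y_j)-F(p))+\tfrac12\|v_j-p\|^2\le\tfrac12\|x-p\|^2+\Delta\qquad(1\le j\le N).$$

Both claims follow, because $y_N$ is a convex combination of $v_1,\dots,v_N$.

(ii) Put $s=\|v_i-v_{i-1}\|$, so that $\|y_i-w_i\|=\theta_is$. For $1\le\gamma\le2$ we have $A_i\theta_i^\gamma\le4A/N^\gamma$. Hence

$$\Delta_i\le\left(\frac{4AL}{N^{1+\nu}}s^{1+\nu}+\frac{4AL}{N^2}s^2-\frac{s^2}2\right)_+.$$

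Let $s_0=e/\sqrt N$. The hypothesis says that $4AL/N^{1+\nu}\le s_0^{1-\nu}/4$, and it implies $4AL/N^2\le1/4$. Thus

$$\Delta_i\le\tfrac14\big(s_0^{1-\nu}s^{1+\nu}-s^2\big)_+\le\tfrac14s_0^2.$$

Summing over $i$ proves the claim. $\square$

The next routine approximates $p_\Lambda$. Its linesearch acts on the number of inertial steps.

---

**Algorithm 2.** $\mathrm{Stage}(x,\Lambda,\varepsilon)$, with $\Lambda>0$ and $0<\varepsilon\le1$

1. Set $f=h_2+\|\cdot-S(x)\|^2/(2\Lambda)$.
2. For $N=1,2,4,\dots$, compute $(y,\Delta)=\mathrm{FB}(x,f,16\Lambda/\kappa^2,N)$, until $\Delta\le\varepsilon^2/32$.
3. If $\|y-x\|\le\varepsilon$, **output** $y$. Otherwise set $x=y$ and return to 1.

---

Only the proximity operator of $h_2$ is needed, since

$$\operatorname{prox}_{af}(z)=\operatorname{prox}_{\frac{a\Lambda}{a+\Lambda}h_2}\left(\frac{\Lambda z+aS(x)}{\Lambda+a}\right).$$

**Lemma 3.2.** *Assume* (H$_\nu$). *Then $\mathrm{Stage}(x,\Lambda,\varepsilon)$ stops after at most*

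$$C_\eta\left(1+\Big(\frac{\Lambda L}{\varepsilon^{1-\nu}}\Big)^q\right)\left(1+\Big(\log\frac{\|x-p_\Lambda\|}\varepsilon\Big)_+\right)\tag{3.1}$$

*steps, where $C_\eta$ depends only on $\eta$. Its output satisfies*

$$\Lambda\varphi(y)+\frac\kappa2\|y-p^*\|^2\le\langle u,y-p^*\rangle+\frac{3\varepsilon^2}\kappa.\tag{3.2}$$

*In particular, $\|y-p^*\|\le5R/\kappa$.*

*Proof.* Consider one pass through items 1–3, starting at $x$. By Lemma 3.1(ii), it takes at most a constant depending on $\eta$ times $1+(\Lambda L/\varepsilon^{1-\nu})^q$ steps.

Let $\Phi=\Lambda\mathbf h+\frac12\|\cdot-S(x)\|^2$, and let $w=\operatorname{prox}_{\Lambda\mathbf h}(S(x))$ be its minimizer. Strong convexity and Lemma 3.1(i) give

$$\tfrac12\|y-w\|^2\le\Phi(y)-\Phi(w)\le\frac{\kappa^2}{32}\left(\|x-w\|+\frac\varepsilon4\right)^2.\tag{3.3}$$

Since $\|w-p_\Lambda\|\le\eta\|x-p_\Lambda\|$ and $\|x-w\|\le2\|x-p_\Lambda\|$, it follows that

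$$\|y-p_\Lambda\|\le(1-\kappa/2)\|x-p_\Lambda\|+\kappa\varepsilon/16.$$

After $j$ passes, the distance to $p_\Lambda$ is therefore at most $(1-\kappa/2)^j$ times its initial value, plus $\varepsilon/8$. Once the first term is at most $\varepsilon/4$, the next pass meets the stopping test. This proves (3.1).

In the last pass we have $\|x-y\|\le\varepsilon$, so (3.3) gives $\|x-w\|\le\varepsilon+\frac14(\|x-w\|+\varepsilon/4)$. Hence

$$\|x-w\|\le3\varepsilon/2,\qquad\|y-w\|\le\varepsilon/2,\qquad\Phi(y)-\Phi(w)\le\varepsilon^2.$$

Put $s=\|y-p^*\|$. Then

$$\begin{aligned}
\Lambda\varphi(y)+\tfrac12s^2-\langle S(x)-p^*,y-p^*\rangle&=\Phi(y)-\Phi(p^*)\\
&\le\varepsilon^2-\tfrac12\|w-p^*\|^2\le\varepsilon^2-\tfrac12s^2+\tfrac12s\varepsilon.
\end{aligned}$$

Moreover, $\langle S(x)-S(p^*),y-p^*\rangle\le\eta(s+\varepsilon)s$. Therefore

$$\Lambda\varphi(y)+\kappa s^2\le\langle u,y-p^*\rangle+\tfrac32s\varepsilon+\varepsilon^2.$$

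The inequality $\frac32s\varepsilon\le\frac\kappa2s^2+\frac9{8\kappa}\varepsilon^2$ yields (3.2). Finally, $\frac\kappa2s^2\le Rs+3/\kappa$ implies $s\le5R/\kappa$. $\square$

By (2.1) and (3.2), the output is within $O(\varepsilon)$ of $p^*$ as soon as $d(y)\le\varepsilon^2$. The third routine estimates $d(y)$.

---

**Algorithm 3.** $\mathrm{Probe}(y,m)$

Set $N_m=\lceil2^m/m^5\rceil$. For each integer $j$ with $|j|\le m^2$, compute $(y^j,\Delta^j)=\mathrm{FB}(y,h_2,2^j,N_m)$.

**Output** $\max_j\frac12\big(\|y^j-y\|-\sqrt{2\Delta^j}\big)$.

---

**Lemma 3.3.** *We always have $\mathrm{Probe}(y,m)\le d(y)$. Suppose that* (H$_\nu$) *and* (E$_r$) *hold, that $\|y-p^*\|\le\min\{\delta/4,1\}$, and that $D=d(y)>0$ satisfies*

$$\left|\log_2\frac{2^rD^{2-r}}\mu\right|\le m^2-1,\qquad N_m\ge\left(\frac{2^{r+8}LD^{1+\nu-r}}\mu\right)^q.\tag{3.4}$$

*Then $\mathrm{Probe}(y,m)\ge D/8$.*

*Proof.* Lemma 3.1(i) with $p=P_\Gamma y$ gives $\|y^j-y\|\le2d(y)+\sqrt{2\Delta^j}$. This is the first claim.

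For the second, choose $j$ with $2^rD^{2-r}/\mu\le2^j\le2^{r+1}D^{2-r}/\mu$. By (3.4), we have $|j|\le m^2$, and Lemma 3.1(ii) applies with $e=D/6$. Thus $\sqrt{2\Delta^j}\le D/4$. Lemma 3.1(i), with $p=p^*$ and with $p=P_\Gamma y$, now gives

$$\|y^j-p^*\|\le\delta,\qquad\varphi(y^j)\le D^2/2^j\le\mu(D/2)^r.$$

By (E$_r$), $d(y^j)\le D/2$. Hence $\|y^j-y\|\ge D/2$, and the output is at least $\frac12(D/2-D/4)$. $\square$

We can now state the main algorithm.

---

**Algorithm 4.**

**Initialization.** Take $z_0\in H$. For $m=1,2,\dots$, carry out the following *epoch*. Interrupt it when it has used $2^m$ steps, keeping the current values of $z_m$ and $\varepsilon_m$.

1. Set $\Lambda=m$, $\varepsilon=\varepsilon_m=1/m$ and $z_m=z_{m-1}$.
2. Compute $y=\mathrm{Stage}(z_{m-1},\Lambda,\varepsilon)$ and set $z_m=y$.
3. Repeat the following *round* $\lfloor m^2/8\rfloor$ times.
   - If $\mathrm{Probe}(y,m)\le\varepsilon^2$, *accept* $y$: set $(z_m,\varepsilon_m)=(y,\varepsilon)$, and then halve $\varepsilon$. Otherwise, double $\Lambda$.
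   - Replace $y$ by $\mathrm{Stage}(y,\Lambda,\varepsilon)$.

**Output.** After $k$ steps, $x_k=z_m$, where $m$ is the last finished epoch.

---

Epochs $1,\dots,m+1$ use fewer than $2^{m+2}$ steps in total. Hence $2^m\ge k/4$ in the definition of $x_k$.

**Theorem 3.1.** *Under* (AI) *and* (AII), *the sequence $\{x_k\}$ generated by Algorithm 4 converges strongly to $p^*=P_\Gamma S(p^*)$, and $\mathbf h(x_k)\to\min\mathbf h$.*

*Proof.* Condition (H$_0$) holds, and Lemma 3.2 gives $\|z_m-p^*\|\le5R/\kappa$ for all $m$. By (3.1), the first Stage of epoch $m$ takes $O(m^4\log m)$ steps. It is therefore completed when $m$ is large.

For such $m$, the point $z_m$ satisfies (3.2) with some $\Lambda\ge m$ and $\varepsilon\le1/m$. It follows that $\varphi(z_m)\to0$, so all weak cluster points of $\{z_m\}$ lie in $\Gamma$. Hence $\limsup_m\langle u,z_m-p^*\rangle\le0$, and (3.2) gives $z_m\to p^*$. $\square$

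**Theorem 3.2.** *Assume in addition* (H$_\nu$) *and* (E$_r$), *with $0\le\nu\le1$ and $r>1$. Then, for all $k\ge k_0$,*

$$\|x_k-p^*\|^2+d(x_k)+|\langle u,x_k-p^*\rangle|\le Ce_k^2,$$

*where $e_k$ is given by (1.4). The constant $C$ depends only on $\eta,\nu,r,R$. The index $k_0$ depends only on these and on $L,\mu,\delta$.*

*Proof.* Constants denoted by $C$ or $C_i$ depend only on $\eta,\nu,r,R$. The symbols $O$ and $o$, and the phrase "for large $m$", may also involve $L,\mu,\delta$.

Fix an epoch $m$. With a constant $c>0$ to be chosen below, define $\varepsilon_*$, $\Lambda(\cdot)$ and $\Lambda_*$ by

$$\left(\frac L{\mu\varepsilon_*^\beta}\right)^q=c\,2^m,\qquad\Lambda(\varepsilon)=\frac{C_1}{\mu\varepsilon^{2(r-1)}},\qquad\Lambda_*=\Lambda(\varepsilon_*),$$

where $C_1=R+3/\kappa$. Both $1/\varepsilon_*$ and $\Lambda_*$ grow geometrically with $m$. So $\varepsilon_*\le1/m$ and $\Lambda_*\ge m$ for large $m$.

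*Step 1: localization.* Every output $y$ of Stage in epoch $m$ satisfies (3.2) with $\Lambda\ge m$ and $\varepsilon\le1/m$. By Lemma 2.2,

$$\frac\kappa2\|y-p^*\|^2\le\max\Big\{1,\frac{5R}{\kappa\delta}\Big\}B(m)+\frac3{\kappa m^2}.$$

Lemma 2.1 gives the same bound for $p_\Lambda$ when $\Lambda\ge m$. For large $m$, all these points therefore lie within $\min\{\delta/4,1/2\}$ of $p^*$. Applying Lemma 2.2 again, we get

$$\|y-p^*\|^2\le C(B(\Lambda)+\varepsilon^2),\qquad\|p_\Lambda-p^*\|^2\le CB(\Lambda).\tag{3.5}$$

Note also that $B(\Lambda)\le R\varepsilon_*^2(\Lambda_*/\Lambda)^{1/(r-1)}$.

*Step 2: the size of $\Lambda$.* If $y$ is not accepted, then $d(y)>\varepsilon^2$ by Lemma 3.3. Now (E$_r$), (2.1) and (3.2) give $\Lambda\mu d(y)^r\le C_1d(y)$, and so $\Lambda<\Lambda(\varepsilon)$. Since $\varepsilon$ never increases, every call of Stage satisfies

$$\Lambda\le\max\{m,2\Lambda(\varepsilon)\}.\tag{3.6}$$

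*Step 3: the cost of reaching accuracy $\varepsilon_*$.* Run the epoch without its limits on steps and rounds, up to the first acceptance with $\varepsilon<2\varepsilon_*$. During this run, $\varepsilon\ge\varepsilon_*$ and $\Lambda\le2\Lambda_*$. Each round halves $\varepsilon$ or doubles $\Lambda$, so there are $O(m)$ rounds. Their probes use $O(m^3N_m)=o(2^m)$ steps.

By (3.1), the calls of Stage with $\Lambda=m$ use

$$O\Big(m^2\big(1+(m/\varepsilon_*^{1-\nu})^q\big)\Big)$$

steps. This is $o(2^m)$, because $1-\nu<\beta$.

Now fix a value $\Lambda>m$, and put $l(\Lambda)=1+\log_2(2\Lambda_*/\Lambda)$. By (3.6), the calls with this value satisfy

$$1\le(\varepsilon/\varepsilon_*)^{2(r-1)}\le2\Lambda_*/\Lambda.$$

Their tolerances are successively halved, so there are at most $Cl(\Lambda)$ such calls.

Each of them starts from an output $x$ of Stage with parameters $\Lambda'\ge\Lambda/2$ and $\varepsilon'\le2\varepsilon$. By (3.5),

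$$\|x-p_\Lambda\|/\varepsilon\le C(2\Lambda_*/\Lambda)^{1/(2(r-1))}.$$

The last factor in (3.1) is thus at most $Cl(\Lambda)$. The values of $\Lambda$ form a geometric progression with ratio 2, and $q\ge1/2$. The total cost of these calls is therefore at most

$$\begin{aligned}
C\sum_\Lambda l(\Lambda)^2\left(1+\Big(\frac{\Lambda L}{\varepsilon_*^{1-\nu}}\Big)^q\right)&\le O(m^3)+C_2\Big(\frac{\Lambda_*L}{\varepsilon_*^{1-\nu}}\Big)^q\\
&=O(m^3)+C_2C_1^q\,c\,2^m.
\end{aligned}$$

Choose $c=1/(2C_2C_1^q)$. For large $m$, the whole run then respects both limits of the epoch. Later acceptances only decrease $\varepsilon_m$. Consequently,

$$z_m\text{ is an accepted point, and }\varepsilon_m<2\varepsilon_*.\tag{3.7}$$

*Step 4: the accepted point is close to $\Gamma$.* Suppose that $D=d(z_m)>32\varepsilon_*^2$. We check (3.4). Since $D\le1/2$, the logarithm there is $O(m)$. Moreover,

$$D^{(1+\nu-r)q}\le\max\{1,\varepsilon_*^{-2(r-1-\nu)q}\}=O(2^{\vartheta m}),\qquad\vartheta=\frac{2(r-1-\nu)_+}\beta<1.$$

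So (3.4) holds for large $m$, and Lemma 3.3 gives

$$\mathrm{Probe}(z_m,m)\ge D/8>4\varepsilon_*^2>\varepsilon_m^2.$$

This contradicts (3.7). Hence $d(z_m)\le32\varepsilon_*^2$.

By (2.1) and (3.2), we now have $\|z_m-p^*\|^2\le C\varepsilon_*^2$ and

$$-3\varepsilon_m^2/\kappa\le\langle u,z_m-p^*\rangle\le32R\varepsilon_*^2.$$

Finally, $2^m\ge k/4$ implies $\varepsilon_*\le Ce_k$. $\square$

When $r<1+\nu$, the growth of $\mathbf h$ near $\Gamma$ must come from $h_2$. We exploit this by replacing $h_1$ with a linear function. The local superlinear convergence used below is of the kind known for proximal point methods [11].

---

**Algorithm 5.** Correction after epoch $m$, with $N=2^m$

1. Set $\xi_0=z_m$ and $\xi_{j+1}=\operatorname{prox}_{h_2}(\xi_j-\nabla h_1(\xi_j))$ for $0\le j<N$.
2. Set $T(x)=\operatorname{prox}_{2^Nh_2}\big(S(x)-2^N\nabla h_1(\xi_N)\big)$ and $z_m'=T^N(z_m)$.
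3. Set $\tau_m=10\varepsilon_m(1+\|S(z_m)-z_m\|)/\kappa$. Put $\hat z_m=z_m'$ if $\|z_m'-z_m\|\le\tau_m$, and $\hat z_m=z_m$ otherwise.

---

We count the correction as $2N$ further steps. It does not affect later epochs. Let $\hat x_k$ be the last point $\hat z_m$ computed within $k$ steps; then $2^m\ge k/12$.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, $\hat x_k\to p^*$. Under those of Theorem 3.2, $\|\hat x_k-p^*\|\le Ce_k$ for $k\ge k_0$, with the same dependence of the constants. If* (H$_\nu$) *and* (E$_r$) *hold with $1\le r<1+\nu$, then there is $\omega\in(0,1)$ such that*

$$\|\hat x_k-p^*\|=O(\omega^k).$$

*Proof.* We have $\|\hat z_m-z_m\|\le\tau_m\le C\varepsilon_m$. The first two claims follow from $\varepsilon_m\le1/m$ and from (3.7).

For the last claim we may assume $r>1$, since (E$_1$) implies (E$_r$) for every $r>1$, with another $\mu$. Constants may now depend on all the data.

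*Step 1: linearization.* Let $g^*=\nabla h_1(p^*)$ and define

$$\psi(x)=h_2(x)-h_2(p^*)+\langle g^*,x-p^*\rangle.$$

Since $-g^*\in\partial h_2(p^*)$, we have $\psi\ge0$. Also

$$\varphi(x)=\psi(x)+\big[h_1(x)-h_1(p^*)-\langle g^*,x-p^*\rangle\big],\tag{3.8}$$

and the bracket is nonnegative. Both terms therefore vanish on $\Gamma$. Each point of $\Gamma$ minimizes the bracket, so $\nabla h_1=g^*$ on $\Gamma$.

Comparing $x$ with $P_\Gamma x$ and using (H$_\nu$), we obtain for $d(x)\le1$ that

$$\|\nabla h_1(x)-g^*\|\le2Ld(x)^\nu,\qquad\varphi(x)-\psi(x)\le2Ld(x)^{1+\nu}.\tag{3.9}$$

As $r<1+\nu$, there is $\delta'\in(0,1]$ such that $\psi(x)\ge\frac\mu2d(x)^r$ for $\|x-p^*\|\le\delta'$.

*Step 2: the estimate of $g^*$.* We can write $\xi_{j+1}=\operatorname{prox}_\psi(\xi_j-b_j)$, where $b_j=\nabla h_1(\xi_j)-g^*$. Suppose that $d(\xi_j)\le1$. Since $\operatorname{prox}_\psi$ fixes $P_\Gamma\xi_j$, inequality (3.9) gives

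$$\|\xi_{j+1}-\xi_j\|\le2d(\xi_j)+\|b_j\|\le Cd(\xi_j)^\nu.$$

The vector $\xi_j-b_j-\xi_{j+1}$ belongs to $\partial\psi(\xi_{j+1})$, so $\psi(\xi_{j+1})\le Cd(\xi_j)^\nu d(\xi_{j+1})$. If $\|\xi_{j+1}-p^*\|\le\delta'$, it follows that

$$d(\xi_{j+1})\le Cd(\xi_j)^{\nu/(r-1)}.$$

Fix $\zeta$ with $1<\zeta<\nu/(r-1)$, and put $t=\|z_m-p^*\|$. By Theorem 3.1, for large $m$ we have

$$t\le\tfrac12,\qquad Ct^{\nu/(r-1)-\zeta}\le1,\qquad t+C\sum_{j\ge0}t^{\nu\zeta^j}\le\delta'.$$

Induction on $j$ then gives $\|\xi_j-p^*\|\le\delta'$ and $d(\xi_j)\le t^{\zeta^j}$. By (3.9), $2^N\|b_N\|\le2^{-N}$ for large $m$.

*Step 3: the corrected point.* Put $\Lambda=2^N$. The map $T(x)=\operatorname{prox}_{\Lambda\psi}(S(x)-\Lambda b_N)$ is an $\eta$-contraction. The point $w=\operatorname{prox}_{\Lamb\psi}(S(p^*))$ satisfies

$$\|w-p^*\|^2\le\langle u,w-p^*\rangle-\Lambda\psi(w).$$

Thus $\|w-p^*\|\le R$, and Lemma 2.2 gives $\|w-p^*\|^2\le C\Lambda^{-1/(r-1)}$. Since $\|T(p^*)-w\|\le2^{-N}$, we conclude that

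$$\begin{aligned}
\|z_m'-p^*\|&\le\eta^N\|z_m-p^*\|+\frac{\|T(p^*)-p^*\|}\kappa\\
&\le C\big(\eta^N+2^{-N}+2^{-N/(2(r-1))}\big).
\end{aligned}\tag{3.10}$$

*Step 4: the final choice.* The limit on rounds ensures that $\varepsilon_m\ge2^{-m^2/8}/m$. Suppose that $D=d(z_m)>8\varepsilon_m^2$. The logarithm in (3.4) is then at most $m^2/4+O(\log m)$ in absolute value, because $1<r<2$. Also $D^{1+\nu-r}\le1$. So for large $m$, Lemma 3.3 contradicts the acceptance of $z_m$ in (3.7). Hence $d(z_m)\le8\varepsilon_m^2$.

For large $m$, we have $\|u\|\le1+\|S(z_m)-z_m\|$. By (2.1) and (3.2),

$$\|z_m-p^*\|^2\le(16\|u\|+6)\varepsilon_m^2/\kappa^2\le(\tau_m/2)^2.$$

If item 3 of Algorithm 5 rejects $z_m'$, then $\|z_m'-p^*\|>\tau_m/2\ge\|z_m-p^*\|$. In both cases, therefore, $\|\hat z_m-p^*\|\le\|z_m'-p^*\|$. The result follows from (3.10) and $N\ge k/12$. $\square$

We turn to the lower bound. A *deterministic first-order method* chooses each query point, and its output, as an arbitrary function of the values and gradients of $h_1$ at the earlier query points. It may know $h_2$, $g$, $S$ and all the constants.

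The proof uses the resisting oracle and the maximum of shifted coordinates of Nemirovski and Yudin [14], smoothed as in [9, 15]. The additional idea is to place this maximum in the boundary of $\Gamma$, and to intersect its epigraph with an orthant. The orthant supplies the error bound at large distances without revealing any new direction.

**Theorem 3.4.** *Let $0<\nu\le1$, $r\ge1+\nu$, $L\ge2^{r+4}\mu$, $k\ge1$ and $\dim H\ge3k+2$. Fix a unit vector $v_0$, and take*

$$h_2=0,\qquad g(x)=\tfrac12\|x+v_0\|^2,\qquad S=I-\nabla g\equiv-v_0.$$

*For every deterministic first-order method making $k$ queries, there is a convex function $h_1$ such that:*

(i) *$\|\nabla h_1(x)-\nabla h_1(y)\|\le L\|x-y\|^\nu$ for all $x,y\in H$;*

(ii) (E$_r$) *holds with $\delta=1$, and $\|p^*\|\le1$, $\|u\|\le2$;*

(iii) *the output $x$ satisfies $\|x-p^*\|\ge c\min\{1,e_k\}$, where $c>0$ depends only on $\nu$ and $r$.*

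*Proof.* *Step 1: construction.* Put $n=2k$ and

$$\varepsilon=\min\left\{\frac12,\Big(\frac L{2^{3r+8}\mu\,n^{(1+3\nu)/2}}\Big)^{1/\beta}\right\},\qquad a=\frac\varepsilon{\sqrt n},\qquad b=4\varepsilon^2,\qquad\sigma=\frac b{2n}.$$

Let $v_0,v_1,\dots,v_n$ be orthonormal; the vectors $v_1,\dots,v_n$ will be chosen in Step 5. Write $[x]_j=\langle x,v_j\rangle$. For $1\le j\le n$, set

$$\ell_j(x)=b\left(1-\frac{j-1}{2n}-\frac{[x]_j}a\right).$$

With $\Pi=\{\pi\in\mathbb R^n_+:\sum_j\pi_j\le1\}$, define

$$f(x)=\max_{\pi\in\Pi}\Big\{\sum_j\pi_j\ell_j(x)-\frac\sigma2\|\pi\|^2\Big\}.$$

The function $f$ is convex, nonincreasing in each $[x]_j$, and independent of $[x]_0$. It satisfies

$$\max\{0,\max_j\ell_j-\sigma/2\}\le f\le\max\{0,\max_j\ell_j\}.\tag{3.11}$$

The maximizer is $\pi(x)=P_\Pi(\ell(x)/\sigma)$, and $\nabla f(x)=-(b/a)\sum_j\pi_j(x)v_j$. Thus $\|\nabla f\|\le W:=4\varepsilon\sqrt n$, and $\nabla f$ is Lipschitz with constant $W^2/\sigma=8n^2$.

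Define

$$K=\{x:[x]_j\ge0\text{ for }0\le j\le n\},\qquad F(x)=f(x)-[x]_0,$$

$$\chi(t)=(1+\nu)\int_0^t\min\{s_+,b\}^\nu\,ds,$$

and

$$h_1(x)=2^r\mu\Big(\operatorname{dist}(x,K)^{1+\nu}+b^{r-1-\nu}\chi(F(x))\Big).$$

Since $\chi$ is convex, nondecreasing and nonnegative, $h_1$ is convex and nonnegative. By (3.11), it vanishes at $\bar p=a\sum_{j=1}^nv_j$. Hence $\Gamma=K\cap\{F\le0\}$.

*Step 2: smoothness.* The map $I-P_K$ is nonexpansive, and $z\mapsto\|z\|^{\nu-1}z$ is $\nu$-Hölder with constant $2^{1-\nu}$. So the gradient of $\operatorname{dist}(\cdot,K)^{1+\nu}$ has Hölder constant at most 4.

The derivative $\chi'$ is bounded by $2b^\nu$ and has Hölder constant at most 2. We also have $\|\nabla F\|\le1+W$, and $\nabla F$ has Hölder constant at most $(8n^2)^\nu(2W)^{1-\nu}$. Therefore $\nabla(\chi\circ F)$ has Hölder constant at most

$$2(1+W)^{1+\nu}+2b^\nu(8n^2)^\nu(2W)^{1-\nu}\le4+128\,\varepsilon^{1+\nu}n^{(1+3\nu)/2}.$$

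As $b\le1$, the Hölder constant of $\nabla h_1$ is at most

$$2^r\mu\big(8+128\cdot4^r\varepsilon^\beta n^{(1+3\nu)/2}\big)\le L/2+L/2.$$

This proves (i).

*Step 3: the error bound.* Let $d(x)\le1$, and put $\bar x=P_Kx$ and $s=F(\bar x)_+$. Projection onto $K$ does not decrease any coordinate, so $s\le F(x)_+$. Also $s\le b$, by (3.11). Since $\bar x+sv_0\in\Gamma$, we have

$$d(x)\le\operatorname{dist}(x,K)+s.$$

Using $\operatorname{dist}(x,K)\le1$, $s\le b$ and $r\ge1+\nu$, we obtain

$$\begin{aligned}
h_1(x)&\ge2^r\mu\big(\operatorname{dist}(x,K)^{1+\nu}+b^{r-1-\nu}s^{1+\nu}\big)\\
&\ge2^r\mu\big(\operatorname{dist}(x,K)^r+s^r\big)\ge\mu d(x)^r.
\end{aligned}$$

*Step 4: location of the solution.* The inequality $g(p^*)\le g(\bar p)$ reads $\|p^*\|^2+2[p^*]_0\le\varepsilon^2$. Since $[p^*]_0\ge0$, we get $\|p^*\|\le\varepsilon$ and $[p^*]_0\le b/8$. In particular, $\|u\|=\|v_0+p^*\|\le2$, which completes (ii).

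By (3.11), $\ell_j(p^*)-\sigma/2\le f(p^*)\le[p^*]_0\le b/8$. Consequently,

$$\frac{[p^*]_j}a\ge\frac12-\frac18-\frac1{4n}\ge\frac14\qquad(1\le j\le n).\tag{3.12}$$

*Step 5: the resisting oracle.* Suppose that $[x]_j=0$ for all $j\ge i$, where $i\ge1$. For $j>i$ we then have $\ell_j(x)\le\ell_i(x)-\sigma$. If $\pi_j(x)$ were positive, moving mass from $j$ to $i$ would increase the expression defining $f(x)$, at the rate

$$\ell_i(x)-\ell_j(x)-\sigma(\pi_i-\pi_j)\ge\sigma(1-\pi_i+\pi_j)>0.$$

Hence $\pi_j(x)=0$ for $j>i$. Moreover, $x-P_Kx$ has no component along $v_j$ for $j\ge i$. It follows that $h_1(x)$ and $\nabla h_1(x)$ are determined by $x$ and $v_0,\dots,v_i$.

Let $x^1,\dots,x^k$ be the queries and $x^{k+1}$ the output. Choose $v_i$ successively, orthogonal to $v_0,\dots,v_{i-1}$ and to $x^1,\dots,x^{\min\{i,k+1\}}$. This imposes at most $3k+1$ linear conditions, so the choice is possible. By the preceding paragraph, the answer at $x^i$ is determined once $v_i$ is chosen, and it agrees with the final function $h_1$.

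The output is orthogonal to $v_{k+1},\dots,v_{2k}$. By (3.12),

$$\|x^{k+1}-p^*\|\ge\frac{a\sqrt k}4=\frac\varepsilon{4\sqrt2}.$$

This proves (iii). $\square$

These instances satisfy the assumptions of Theorem 3.2 with $z_0=0$, $R=2$ and $\delta=1$. The constants in that theorem are uniform over the class. So for large $k$, the two bounds agree up to a constant factor, both in $k$ and in $L/\mu$.

We now return to Problem (1.1).

**Theorem 3.5.** *Let $g$ be as in (1.1), and take $S=I-s\nabla g$ with $0<s\le2/(\rho+L_g)$. Under* (AI) *and* (AII), *Algorithm 4 converges strongly to the solution $p^*$ of (1.1). If* (H$_\nu$) *and* (E$_r$) *hold with $r>1$, then*

$$|g(x_k)-g(p^*)|+d(x_k)=O\big(k^{-(1+3\nu)/(2r-1-\nu)}\big).$$

*Under the conditions of Theorem 3.4, no deterministic first-order method has a better worst-case order for this quantity.*

*Proof.* Here $u=-s\nabla g(p^*)$, so (1.3) is the optimality condition of (1.1). Furthermore,

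$$|g(x)-g(p^*)|\le\frac{|\langle u,x-p^*\rangle|}s+\frac{L_g}2\|x-p^*\|^2.$$

The first two claims follow from Theorems 3.1 and 3.2. For the instances of Theorem 3.4, inequality (2.1) gives

$$\tfrac12\|x-p^*\|^2=g(x)-g(p^*)+\langle u,x-p^*\rangle\le|g(x)-g(p^*)|+2d(x).$$

This proves the last claim. $\square$

## 4. Applications

In [22], the output weights of an extreme learning machine are chosen as the minimum-norm solution of an $\ell_1$-regularized least squares problem. We allow more general losses and consider

$$\min\Big\{\tfrac12\|\xi\|_2^2:\ \xi\in\operatorname{argmin}\big(\|M\cdot-Q\|_p^p+\lambda\|\cdot\|_1\big)\Big\}.\tag{4.1}$$

Here $M$ is the hidden-layer matrix, $Q$ is the target vector, $\lambda>0$ and $1<p\le2$. For $p<2$, the gradient of the loss is in general not Lipschitz continuous.

**Corollary 4.1.** *For Problem (4.1), Algorithm 4 with $S\equiv0$ satisfies*

$$\|x_k-p^*\|=O\big(k^{-(3p-2)/(8-2p)}\big).$$

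*Proof.* The inner objective is coercive, so $\Gamma\ne\emptyset$. Condition (H$_\nu$) holds with $\nu=p-1$. It remains to verify (E$_2$), which follows from a standard argument.

The function $\|\cdot-Q\|_p^p$ is strongly convex on bounded sets. On every bounded set, (3.8) therefore gives

$$\varphi(\xi)\ge c\|M(\xi-p^*)\|^2+\psi(\xi)$$

for some $c>0$, and $\Gamma=\{\xi:M\xi=Mp^*,\ \psi(\xi)\le0\}$. The nonnegative function $\psi$ is a maximum of finitely many affine functions. Hoffman's bound [10] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Hence

$$d(\xi)\le C\big(\|M(\xi-p^*)\|+\psi(\xi)\big).$$

Since $\psi$ is bounded near $p^*$, we get $d(\xi)^2\le C'\varphi(\xi)$ there. Theorem 3.2 now applies with $r=2$. $\square$

The rate is $O(1/k)$ for the model of [22], and $O(1/\sqrt k)$ for $p=3/2$. Theorem 3.4 concerns the whole class defined by (H$_\nu$) and (E$_r$). It does not exclude faster methods that use the particular structure of (4.1).

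## 5. Conclusions

We have strengthened the strong convergence theorem of [22] by giving a method that converges under the same assumptions on the data and adapts to unknown smoothness and growth. For $0<\nu\le1$, $r\ge1+\nu$ and $L\ge2^{r+4}\mu$, the worst-case number of deterministic first-order steps needed to approximate $p^*$ within a small $\varepsilon$, in high dimension, has the order

$$\left(\frac L{\mu\,\varepsilon^{2r-1-\nu}}\right)^{2/(1+3\nu)}.$$

For $1\le r<1+\nu$, a number of steps of order $\log(1/\varepsilon)$ suffices. Lower bounds for randomized methods, and the practical performance of the algorithm, are not studied here.
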